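# Boosting at the Rate Set by the Margin Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftBoost, ERLPBoost, C-ERLPBoost, and the Frank-Wolfe scheme of Mitsuboshi, Hatano, and Takimoto maximize the soft margin to accuracy $\epsilon$ in $O(\epsilon^{-2}\ln(m/\nu))$ iterations, for $m$ examples and capping parameter $\nu$. This bound is the same for every data set. We replace it by an explicit integral $\mathcal C_\mu(\epsilon)$ that depends on the margins $\mu$ of an optimal ensemble. The integral never exceeds $2\epsilon^{-2}\ln(m/\nu)$. For fixed $\nu/m$, it is $O(1/\epsilon)$ if the margins have bounded density near their $\nu$-th smallest value, and $O(\ln^2(1/\epsilon))$ if they have a gap there. Our scheme attains the bound without knowing $\mu$, for every hypothesis class and every secondary algorithm. We also prove a matching lower bound for each individual $\mu\in[-\frac12,\frac12]^m$, provided that $\mathrm{poly}(\epsilon^{-1},\ln m)\le\nu\le m/2$. In this range, the iteration complexity is therefore determined up to an absolute constant for every margin distribution.

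## 1 Introduction

The soft margin of an ensemble is the average of its $\nu$ smallest margins on the training set. Maximizing it is a linear program with one variable per hypothesis. A booster solves this program by requesting hypotheses from a weak learner, one per iteration.

LPBoost [5] is fast on typical data but can need $\Omega(m)$ iterations [21]. SoftBoost [21], ERLPBoost [22], and C-ERLPBoost [18] use the relative entropy to guarantee $O(\epsilon^{-2}\ln(m/\nu))$ iterations. Mitsuboshi, Hatano, and Takimoto [12] interpreted LPBoost, ERLPBoost, and C-ERLPBoost as Frank-Wolfe (FW) methods. Their main theorem keeps this guarantee when the FW update competes, in every iteration, with an arbitrary secondary update. Its proof gives the bound $32\epsilon^{-2}\ln(m/\nu)$.

The exponent $2$ cannot be lowered for all data [7, 10]. However, the objective is nonsmooth only where examples enter or leave the set of the $\nu$ smallest margins. The cost of boosting should therefore depend on how many examples lie near that boundary at the optimum. We determine this dependence in two steps.

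First, we give a scheme that needs $16\,\mathcal C_\mu(\epsilon)$ iterations, plus a logarithmic term, to compete with a margin vector $\mu$ (Theorem 1). It has no parameter besides $\nu$ and $\epsilon$, and it accepts any secondary algorithm. For constant $\mu$, we recover the bound of [12] with the same leading constant. Other margin distributions give polynomial or exponential savings.

Second, we show that $\Omega(\mathcal C_\mu(\epsilon))$ iterations are necessary (Theorem 2). This holds even for a randomized booster that knows the optimal margin distribution and has a max-edge weak learner.

Table 1 lists some special cases.

**Table 1.** Iteration bounds for a max-edge weak learner and fixed $\nu/m\le1/2$. The threshold is the $\nu$-th smallest margin.

| Margins $\mu$ of an optimal ensemble | Bound in [12, 18, 21, 22] | This paper |
|---|---|---|
| Arbitrary | $O(\epsilon^{-2})$ | $O(\mathcal C_\mu(\epsilon))$ |
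| All equal | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Bounded density near the threshold | $O(\epsilon^{-2})$ | $O(\epsilon^{-1})$ |
| Fraction $O(u^\alpha)$ within $u$ of the threshold | $O(\epsilon^{-2})$ | $O(\epsilon^{-2/(1+\alpha)})$ |
| Gap $\Delta$ at the threshold | $O(\epsilon^{-2})$ | $O(\Delta^{-2}\ln^2(1/\epsilon))$ |

## 2 Basic definitions

Given examples $(x_i,y_i)_{i=1}^m$ with $y_i=\pm1$ and hypotheses $h_1,\dots,h_n$ with values in $[-1,1]$, let $A=(y_ih_j(x_i))_{i,j}$. The upper bounds do not depend on $n$ and also apply to infinite classes. Throughout, $1\le\nu<m$, $\kappa=\nu/m$, and $0<\epsilon\le1$. Put
$$\mathcal P^m_\nu=\Big\{d\in[0,1/\nu]^m:\sum_i d_i=1\Big\},\qquad \mathcal P^n=\mathcal P^n_1 .$$
An ensemble $w\in\mathcal P^n$ has margin vector $Aw$. The *soft margin* of a vector $v\in\mathbb R^m$ is
$$\rho(v)=\min_{d\in\mathcal P^m_\nu}d^\top v .$$
We call $w$ *$\epsilon$-optimal* if $\rho(Aw)\ge\sup_{w'}\rho(Aw')-\epsilon$.

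Let $\xi$ be a standard Gaussian variable with density $\phi$ and tail $\bar\Phi(u)=\Pr(\xi>u)$. The *Gaussian isoperimetric function* is defined by $I(\bar\Phi(u))=\phi(u)$ and $I(0)=I(1)=0$. We also use
$$\ell(y)=\mathbb E(\xi-y)_+=\phi(y)-y\bar\Phi(y),\qquad \ell'=-\bar\Phi,\qquad \ell''=\phi .$$

**Definition 1 (smoothed soft margin).** For $d\in\mathcal P^m_\nu$ and $\sigma>0$, let
$$J(d)=\frac1\nu\sum_{i=1}^m I(\nu d_i),\qquad \rho_\sigma(v)=\min_{d\in\mathcal P^m_\nu}\big[d^\top v-\sigma J(d)\big].$$
We write $\bar J=I(\kappa)/\kappa$ for the value of $J$ at the uniform distribution.

**Definition 2 (margin complexity).** For $\mu\in[-1,1]^m$, let $D_\mu(d)=d^\top\mu-\rho(\mu)$ and
$$U_\mu(s)=\max\{J(d):d\in\mathcal P^m_\nu,\ D_\mu(d)\le s\},\qquad \omega_\mu(s)=\frac{U_\mu(s)}s .$$
The *margin complexity* of $\mu$ is
$$\mathcal C_\mu(\epsilon)=\int_\epsilon^\infty\frac{2U_\mu(s)^2}{s^3}\,ds=\int_\epsilon^\infty 2\,\omega_\mu(s)^2\,\frac{ds}s .$$

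One may read $\nu d_i$ as the probability that example $i$ has one of the $\nu$ smallest margins. Then $U_\mu(s)$ measures the uncertainty about these examples that is compatible with accuracy $s$. It does not depend on the order of the entries of $\mu$.

The following two lemmas are proved in the appendix.

**Lemma 1.**

(a) The function $I$ is concave and symmetric about $1/2$. It satisfies $I(p)\le p\sqrt{2\ln(1/p)}$ and $\ell(y)=\max_{p\in[0,1]}[I(p)-py]$. In particular, $0\le J\le\bar J\le\sqrt{2\ln(m/\nu)}$.

(b) For every $v$ and $\sigma>0$,
$$\rho_\sigma(v)=\max_{r\in\mathbb R}\Big[r-\frac\sigma\nu\sum_i\ell\Big(\frac{v_i-r}\sigma\Big)\Big].$$

(c) The function $U_\mu$ is nondecreasing and $\omega_\mu$ is nonincreasing. Moreover,
$$\frac{\bar J^2}2\ln\frac2\epsilon\le\mathcal C_\mu(\epsilon)\le\frac{\bar J^2}{\epsilon^2},\qquad \mathcal C_\mu(\epsilon/2)\le4\,\mathcal C_\mu(\epsilon).$$

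**Lemma 2 (secant inequality).** Let $y\in\mathbb R$, $a>0$, and $p=\big(\ell(y-a)-\ell(y+a)\big)/(2a)$. For every $z\in[y-a,y+a]$,
$$\ell(z)\le\Big(1+\frac{a^2}2\Big)I(p)-pz .$$

### 2.1 Boosting

In call $t=0,1,\dots$, the booster sends $d_t\in\mathcal P^m_\nu$ to the weak learner. It receives an index $j_{t+1}$ and the corresponding column of $A$, whose *edge* is $\gamma_t=(d_t^\top A)_{j_{t+1}}$. The booster has no other access to $A$, and it outputs a convex combination of the hypotheses received. A *max-edge* weak learner returns a column of largest edge.

We call $\mu\in[-1,1]^m$ a *guarantee* for a set of calls if
$$\gamma_t\ge d_t^\top\mu\quad\text{in each of these calls.}$$
The assumption of [12], that every edge is at least an unknown $g$, says that $g\mathbf 1$ is a guarantee. For a max-edge weak learner, $Aw$ is a guarantee for every $w\in\mathcal P^n$.

### 2.2 Frank-Wolfe updates

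An FW update [6, 9] replaces $w$ by $(1-\lambda)w+\lambda e_j$, where $e_j$ is the basis vector of the new hypothesis. The usual analysis bounds the curvature error of this update and the smoothing error by their largest possible values. Lemma 2 lets us bound both in terms of $J(d)$, where $d$ is the distribution actually sent. The booster can observe this number.

## 3 Related work

The closest work is [12], from which we take the comparison with a secondary algorithm and the use of the smallest edge in the stopping rule. To our knowledge, $O(\epsilon^{-2}\ln(m/\nu))$ [12, 18, 21, 22] has remained the best bound for arbitrary classes with logarithmic dependence on $m$. The lower bounds of Freund [7] and of Klein and Young [10] concern the worst data set. We know of no earlier lower bound for a prescribed margin distribution.

Another line of work restricts the hypothesis class. Alon et al. [2] save calls for classes of bounded VC dimension by using aggregation rules other than voting. Siegel and Xu [20] obtain faster greedy approximation for dictionaries of small metric entropy. These results do not address the soft margin, and we place no restriction on the class.

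The idea of counting examples near the kink of a loss appears in the analysis of dual coordinate ascent by Shalev-Shwartz and Zhang [19, Section 5]. They prove upper bounds for $\ell_2$-regularized problems with explicit features.

Several of our tools come from elsewhere. The identity $II''=-1$, familiar from Gaussian isoperimetry [3], is the reason for using $I$. Negrea et al. [14] choose root-logarithmic regularizers by a similar relation between a function and its second derivative. Gaussian smoothing of potentials is studied in [1]. Charging the stability term to the suboptimality of the current play is the self-bounding technique of online learning (e.g., [23]). Weights given by finite differences of a potential come from boost-by-majority and drifting games [7, 11, 17]. Example-dependent baselines for weak learners appear in [13], and Lemma 1(b) is a case of the Rockafellar-Uryasev formula [16]. In the lower bound, we order the oracle's answers by small offsets, as is standard in oracle complexity [15].

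## 4 Main results

We first present the scheme and its iteration bound, and then the lower bound.

### 4.1 A boosting scheme that adapts to the margins

Let $v\in\mathbb R^m$, $\lambda\in(0,1]$, and $\sigma=\sqrt{\lambda/2}$. Define the distribution $d(v,\lambda)$ by
$$d_i=\frac1{2\nu}\int_{-1}^1\bar\Phi\Big(\frac{(1-\lambda)v_i+\lambda z-r}{\sigma}\Big)\,dz,\tag{1}$$
where $r$ is chosen so that $\sum_id_i=1$. Each $d_i$ increases continuously and strictly from $0$ to $1/\nu$ as $r$ ranges over $\mathbb R$. Hence $r$ is unique and $d\in\mathcal P^m_\nu$. The distribution (1) is a secant version of the gradient of $\rho_\sigma$.

> **Algorithm 1: Margin-adaptive boosting scheme**
>
> **Input:** $\nu$, $\epsilon$, a weak learner, and a secondary algorithm $\mathcal B$.
>
> Send $d_0=\mathbf 1/m$ and receive $j_1$. Set $w_1=e_{j_1}$ and $\lambda_1=1$. Write $\sigma_t=\sqrt{\lambda_t/2}$.
>
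> For $t=1,2,\dots$:
>
> 1. Let $\hat g_t=\min_{0\le\tau<t}\gamma_\tau$. If $\hat g_t-\rho(Aw_t)\le\epsilon$, stop and output $w_t$.
> 2. Send $d_t=d(Aw_t,\lambda_t)$ and receive $j_{t+1}$, with edge $\gamma_t$.
> 3. If $\gamma_t-\rho_{\sigma_t}(Aw_t)\ge4\sigma_tJ(d_t)$, take an *FW step*: set $w^{(1)}=(1-\lambda_t)w_t+\lambda_te_{j_{t+1}}$ and $\lambda_{t+1}=\lambda_t$.
> 4. Otherwise take a *halving step*: set $w^{(1)}=w_t$ and $\lambda_{t+1}=\lambda_t/2$.
> 5. Let $\mathcal B$ propose any $w^{(2)}$ in the convex hull of $e_{j_1},\dots,e_{j_{t+1}}$.
> 6. Let $w_{t+1}$ maximize $\rho_{\sigma_{t+1}}(Aw)$ over $w\in\{w^{(1)},w^{(2)}\}$.

The iterate $w_t$ uses exactly $t$ calls. The secondary algorithm may be a line search, the LPBoost update, or a totally corrective update. It may also simply return $w^{(1)}$. Apart from $\mathcal B$ and the weak learner, an iteration needs one sort and a constant number of monotone equations in one unknown, each costing $O(m)$ per evaluation. We treat these equations as solved exactly.

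The next lemma takes the place of the smoothness inequality.

**Lemma 3.** Let $d=d(v,\lambda)$ and $\sigma=\sqrt{\lambda/2}$. For every $z\in[-1,1]^m$,
$$\rho_\sigma\big((1-\lambda)v+\lambda z\big)\ge(1-\lambda)\rho_\sigma(v)+\lambda\big(d^\top z-2\sigma J(d)\big).$$

*Proof.* Take $r$ from (1), and put
$$v'=(1-\lambda)v+\lambda z,\qquad a=\lambda/\sigma,\qquad y_i=\big((1-\lambda)v_i-r\big)/\sigma .$$
Since $\ell'=-\bar\Phi$, we have $\nu d_i=(\ell(y_i-a)-\ell(y_i+a))/(2a)$. Also $(v_i'-r)/\sigma\in[y_i-a,y_i+a]$ and $a^2/2=\lambda$. Lemmas 1(b) and 2 give
$$\rho_\sigma(v')\ge r-\frac\sigma\nu\sum_i\ell\Big(\frac{v'_i-r}\sigma\Big)\ge d^\top v'-(1+\lambda)\sigma J(d).$$
The last expression equals $(1-\lambda)(d^\top v-\sigma J(d))+\lambda(d^\top z-2\sigma J(d))$. Finally, $d^\top v-\sigma J(d)\ge\rho_\sigma(v)$. ∎

**Theorem 1 (iteration bound for Algorithm 1).** Let $R=(2+\bar J)/\epsilon$. The following statements hold for every secondary algorithm.

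(i) Let $\mu$ be any guarantee for the first $t$ calls. If the algorithm stops at $w_t$, or if
$$t>16\,\mathcal C_\mu(\epsilon)+5\ln R+5,$$
then $\rho(Aw_t)\ge\rho(\mu)-\epsilon$.

(ii) For every weak learner, the algorithm stops after at most $32\epsilon^{-2}\ln(m/\nu)+5\ln R+6$ calls.

(iii) For a max-edge weak learner, the output is $\epsilon$-optimal. For every $(\epsilon/2)$-optimal ensemble $w^\star$, the number of calls is at most
$$256\,\mathcal C_{Aw^\star}(\epsilon)+5\ln R+13 .$$

If $\nu\le m/2$, then $\bar J\ge2\phi(0)$ by concavity of $I$. Lemma 1(c) then gives $1+\ln R=O(\mathcal C_\mu(\epsilon))$, so the additive terms change the bounds by at most an absolute factor.

*Proof.* (i) Every edge satisfies $\gamma_\tau\ge d_\tau^\top\mu\ge\rho(\mu)$. This proves the claim when the algorithm stops at $w_t$.

For the other case, write $\omega=\omega_\mu$ and
$$V_\tau=\rho_{\sigma_\tau}(Aw_\tau),\qquad G_\tau=\rho(\mu)-V_\tau .$$
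Since $V_t\le\rho(Aw_t)$, it suffices to assume $G_t>\epsilon$ and bound $t$. We have $G_1\le2+\bar J$. For $1\le\tau<t$, the guarantee gives
$$\gamma_\tau-V_\tau\ge D_\mu(d_\tau)+G_\tau\ge G_\tau.\tag{2}$$

In an FW step, Lemma 3 and lines 3 and 6 imply
$$V_{\tau+1}-V_\tau\ge\lambda_\tau\big(\gamma_\tau-V_\tau-2\sigma_\tau J(d_\tau)\big)\ge\frac{\lambda_\tau}2(\gamma_\tau-V_\tau)\ge0.\tag{3}$$
In a halving step, $V_{\tau+1}\ge V_\tau$ because $\rho_\sigma$ is nonincreasing in $\sigma$. Thus $G_1\ge\dots\ge G_t>\epsilon$.

Next we show by induction that
$$1/\lambda_\tau\le\max\{1,\,16\,\omega(G_\tau)^2\}\qquad(1\le\tau\le t).\tag{4}$$
This holds for $\tau=1$. The right-hand side is nondecreasing in $\tau$, so an FW step preserves (4). In a halving step, put $s=D_\mu(d_\tau)+G_\tau$. Then $s\ge G_\tau>0$ and $D_\mu(d_\tau)\le s$. By (2) and the failure of the test in line 3,
$$s<4\sigma_\tau J(d_\tau)\le4\sigma_\tau U_\mu(s).$$
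Hence $1<4\sigma_\tau\omega(s)\le4\sigma_\tau\omega(G_{\tau+1})$. Squaring gives $1/\lambda_{\tau+1}=2/\lambda_\tau<16\,\omega(G_{\tau+1})^2$, which proves (4).

We now count the first $t-1$ steps. By (2) and (3), an FW step satisfies $G_{\tau+1}\le(1-\lambda_\tau/2)G_\tau$. By (4) and the monotonicity of $\omega$, it therefore satisfies
$$\int_{G_{\tau+1}}^{G_\tau}\big(2+32\,\omega(s)^2\big)\frac{ds}s\ge\frac2{\lambda_\tau}\ln\frac{G_\tau}{G_{\tau+1}}\ge1 .$$
These intervals lie in $[\epsilon,2+\bar J]$ and do not overlap. So there are at most $2\ln R+16\,\mathcal C_\mu(\epsilon)$ FW steps.

The number of halving steps is $\log_2(1/\lambda_t)$. Since $\omega(G_t)\le\bar J/\epsilon\le R$, inequality (4) bounds it by $4+2\log_2R\le4+3\ln R$. Altogether, $t-1\le16\,\mathcal C_\mu(\epsilon)+5\ln R+4$.

(ii) Suppose the algorithm does not stop at $w_t$. The vector $\mu=\hat g_t\mathbf 1$ is a guarantee for the first $t$ calls, and $\rho(Aw_t)<\rho(\mu)-\epsilon$. Part (i) and Lemma 1 give $t\le32\epsilon^{-2}\ln(m/\nu)+5\ln R+5$.

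(iii) Every $Aw$ is a guarantee, so the output is $\epsilon$-optimal by (i). Suppose the algorithm does not stop at $w_t$. Put $\mu=Aw^\star$ and $\mu'=(\mu+\hat g_t\mathbf 1)/2$. Then $\mu'$ is a guarantee for the first $t$ calls, and
$$\rho(\mu')-\rho(Aw_t)=\frac{\rho(\mu)-\rho(Aw_t)}2+\frac{\hat g_t-\rho(Aw_t)}2>-\frac\epsilon4+\frac\epsilon2=\frac\epsilon4 .$$
Since $U_{\mu'}(s)=U_\mu(2s)$, we have $\mathcal C_{\mu'}(\epsilon/4)=4\,\mathcal C_\mu(\epsilon/2)\le16\,\mathcal C_\mu(\epsilon)$. The updates do not use $\epsilon$, so the count in (i) also applies with accuracy $\epsilon/4$. It yields $t\le256\,\mathcal C_\mu(\epsilon)+5\ln(4R)+5$. The claim follows because $5\ln4+6<13$. ∎

### 4.2 A matching lower bound

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le1/200$, let $\nu$ be an integer with $C\epsilon^{-9}\ln^4m\le\nu\le m/2$, and let $\mu\in[-\frac12,\frac12]^m$ be arbitrary. There is a random matrix $A$, with $m$ rows and entries in $[-1,1]$, such that:

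(i) The optimal ensemble is always unique, and its margin vector is a permutation of $\mu$.

(ii) Let any booster, possibly randomized and depending on $\mu$, use the max-edge weak learner that breaks ties by smallest index. With probability at least $9/10$, no convex combination of the hypotheses returned in the first $\lceil c\,\mathcal C_\mu(\epsilon)\rceil$ calls is $\epsilon$-optimal.

Assume the hypotheses of the theorem for the rest of this section, and sort $\mu$ so that $\mu_1\le\dots\le\mu_m$. Let $\iota$ denote a uniform element of $[m]$, and let $Y=\mathbb 1[\iota\le\nu]$. Then $\rho(\mu)=\mathbb E[\mu_\iota\mid Y=1]$.

We construct one random row of $A$. Given the earlier entries, each new entry will have the same mean as $\mu_\iota$. The booster then cannot choose a distribution that favors the optimal column over the next one. On the event $Y=1$, however, each entry will be worse than $\mu_\iota$ on average. We begin with a single scale $s$. All random variables below take finitely many values.

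**Lemma 4.** Let $0<s\le1$ and $T(s)=\lceil\omega_\mu(s)^2/500\rceil$. There are random variables $S$ and $Z_1,\dots,Z_{T(s)}\in\{\pm1\}$, jointly distributed with $\iota$, such that for all $t\le T(s)$:

(a) $\mathbb E[Z_t-\mu_\iota\mid S,Z_1,\dots,Z_{t-1}]=0$;

(b) $\mathbb E[Z_t\mid Y=1]\le\rho(\mu)-s/24$;

(c) $M=\mathbb E[\mu_\iota\mid S]$ satisfies $\mathbb E[M\mid Y=1]\le\rho(\mu)+4s$.

*Proof.* Let $d^\circ$ attain $U_\mu(s)$, and put $d=(1-s)d^\circ+s\mathbf 1/m$. Since $D_\mu\le1$, we have $D_\mu(d)\le2s$. Since $J$ is concave and largest at $\mathbf 1/m$, we have $J(d)\ge U_\mu(s)$. Write
$$p_i=\nu d_i,\quad q_i=\min\{p_i,1-p_i\},\quad\Lambda_i=\sqrt{\ln(1/q_i)},\quad W=\frac1\nu\sum_iq_i\Lambda_i .$$
Here $s\kappa\le q_i\le1/2$, because $\kappa\le1/2$. The function $q\sqrt{\ln(1/q)}$ increases on $(0,1/2]$. Together with Lemma 1(a), this gives
$$W\ge U_\mu(s)/\sqrt2,\qquad W\ge s\sqrt{\ln(1/(s\kappa))}\ge s\Lambda_i\quad\text{for all }i.\tag{5}$$

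*The variable $S$.* Let $Q=\sum_{i>\nu}p_i=\sum_{i\le\nu}(1-p_i)>0$. Draw $S$ uniformly from $[m]$, and draw a bit $Y$ with $\Pr(Y=1\mid S)=p_S$. Choose $\iota$ as follows.

- If $Y=\mathbb 1[S\le\nu]$, set $\iota=S$.
- If $Y=1$ and $S>\nu$, choose $\iota=j\le\nu$ with probability $(1-p_j)/Q$.
- If $Y=0$ and $S\le\nu$, choose $\iota=j>\nu$ with probability $p_j/Q$.

Every $j$ is chosen with probability $p_j/m+(1-p_j)/m=1/m$, and $Y=\mathbb 1[\iota\le\nu]$, as required. Define
$$\mu_i^-=\mathbb E[\mu_\iota\mid S=i,Y=1],\qquad\mu_i^+=\mathbb E[\mu_\iota\mid S=i,Y=0],\qquad\delta_i=\mu_i^+-\mu_i^-\ge0 .$$
By construction, both $\sum_{i\le\nu}(1-p_i)\delta_i$ and $\sum_{i>\nu}p_i\delta_i$ equal
$$\sum_{j>\nu}p_j\mu_j-\sum_{j\le\nu}(1-p_j)\mu_j=\nu D_\mu(d).$$
Therefore
$$\frac1\nu\sum_iq_i\delta_i\le4s.\tag{6}$$
Since $\mathbb E[M-\mu_\iota\mid Y=1]=\frac1\nu\sum_ip_i(1-p_i)\delta_i$, this proves (c).

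*The variables $Z_t$.* Put $\eta_i=s\Lambda_i/(4W)$, which is at most $1/4$ by (5). Let $P_t=\Pr(Y=1\mid S,Z_1,\dots,Z_t)$. Given $S=i$, $Y$, and the earlier signs, draw $Z_t\in\{\pm1\}$ independently of $\iota$, with mean
$$\mu_i^--\eta_i(1-P_{t-1})\ \text{ if }Y=1,\qquad\mu_i^++\eta_iP_{t-1}\ \text{ if }Y=0 .$$
Both means lie in $[-3/4,3/4]$, and they differ by $\delta_i+\eta_i$. Given $(S,Y)$, the signs are independent of $\iota$. The terms in $\eta_i$ cancel on averaging over $Y$, which proves (a). The definition also gives
$$\mathbb E[\mu_\iota-Z_t\mid Y=1]=\frac1\nu\sum_i\eta_i\,\mathbb E[P_{t-1}(1-P_{t-1})\mid S=i].\tag{7}$$

*The signs reveal $Y$ slowly.* Call $i$ *good* if $\delta_i\le8s\Lambda_i/W$. By (6), the other indices contribute at most $W/2$ to the sum defining $W$. Fix a good $i$ and condition on $S=i$.

Suppose first that $p_i=q_i$. Let $X$ be the likelihood ratio of $(Z_1,\dots,Z_{t-1})$ under $Y=1$ against $Y=0$. For two distributions on $\{\pm1\}$ with means $a$ and $b$, the likelihood ratio has mean $1+(a-b)^2/(1-b^2)$ under the first. This is at most $\exp(3(a-b)^2)$ when $|b|\le3/4$. By (5), $t-1\le W^2/(250s^2)$. Conditioning one step at a time, we get
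$$\ln\mathbb E[X\mid Y=1]\le3(t-1)(\delta_i+\eta_i)^2\le\frac{3\cdot8.25^2}{250}\Lambda_i^2\le\ln\frac1{q_i}.$$
Bayes' rule and Jensen's inequality now yield
$$\mathbb E[P_{t-1}(1-P_{t-1})]=q_i\,\mathbb E\Big[\Big(1+\frac{q_iX}{1-q_i}\Big)^{-1}\,\Big|\,Y=1\Big]\ge\frac{q_i}3 .$$
If $p_i=1-q_i$, the same argument applies with the two values of $Y$ exchanged. Thus (7) is at least
$$\frac s{12W}\cdot\frac1\nu\sum_{i\text{ good}}q_i\Lambda_i\ge\frac s{24},$$
which proves (b). ∎

To obtain the whole integral $\mathcal C_\mu(\epsilon)$, we assign the scales to different groups of examples and reveal one group at a time.

**Lemma 5.** For an absolute constant $c\in(0,1/4)$ and $T=\lceil c\,\mathcal C_\mu(\epsilon)\rceil$, there are $Z_1,\dots,Z_T\in[-1,1]$, jointly distributed with $\iota$, such that for all $t\le T$,
$$\mathbb E[Z_t-\mu_\iota\mid Z_1,\dots,Z_{t-1}]=0,\qquad\mathbb E[Z_t\mid Y=1]\le\rho(\mu)-2\epsilon.\tag{8}$$

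*Proof.* Let $s_j=200\cdot400^j\epsilon$, and define $k\ge0$ by $s_k\le1<s_{k+1}$. Draw $K$ with $\Pr(K=j)=2^{-j-1}$ for $0\le j\le k$, and $K=\infty$ otherwise. Given $K=j\le k$, draw $\iota$, $S$, $M$, and the signs from Lemma 4 at scale $s_j$. Given $K=\infty$, draw $\iota$ uniformly and put $S=\iota$. Then $\iota$ is uniform and independent of $K$.

The sequence has stages $j=k,k-1,\dots,0$, and stage $j$ has $T(s_j)$ terms. Its $t$-th term is
$$\mu_\iota\ \text{ if }K>j,\qquad\text{the $t$-th sign}\ \text{ if }K=j,\qquad M\ \text{ if }K<j .$$
The first condition in (8) holds even when we also condition on $K$ and $S$. It is trivial for $K>j$ and is Lemma 4(a) for $K=j$. For $K<j$, it holds because all earlier terms are functions of $(K,S)$.

By Lemma 4(b) and (c), the mean of a term of stage $j$, given $Y=1$, is below $\rho(\mu)$ by at least
$$\frac{2^{-j-1}s_j}{24}-4\sum_{i<j}2^{-i-1}s_i\ge100\cdot200^j\epsilon\Big(\frac1{24}-\frac4{199}\Big)\ge2\epsilon .$$

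It remains to bound the length. Split the integral $\mathcal C_\mu(\epsilon)$ at the points $s_j$.

- The part over $[\epsilon,s_0]$ is at most $U_\mu(s_0)^2/\epsilon^2=200^2\omega_\mu(s_0)^2$.
- The part over $[s_j,s_{j+1}]$ is at most $2\ln(400)\,\omega_\mu(s_j)^2$.
- Since $U_\mu$ is constant on $[1,\infty)$, the part over $[s_{k+1},\infty)$ equals $\omega_\mu(s_{k+1})^2\le\omega_\mu(s_k)^2$.

Hence $\sum_{j\le k}T(s_j)\ge c\,\mathcal C_\mu(\epsilon)$ for a small absolute $c$. Keep the first $T$ terms. ∎

*Proof of Theorem 2.* Take $T$ from Lemma 5. By Lemma 1, $T\le\epsilon^{-2}\ln m$. Draw $m$ independent copies $(\iota_i,Z_{i,1},\dots,Z_{i,T})$ of the variables in that lemma, and put $Z_{i,T+1}=\mu_{\iota_i}$. Define
$$\beta=\frac\epsilon{8T},\qquad\beta_t=(T+1-t)\beta,\qquad\tilde A_{it}=(1-\beta_t)Z_{i,t}+\beta_t\quad(1\le t\le T+1).$$
By (8) and the tower rule, all of $Z_{i,t},\dots,Z_{i,T+1}$ have the same conditional mean given $Z_{i,1},\dots,Z_{i,t-1}$. This mean is at most $1/2$. Thus, for $t<u\le T+1$,
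$$\mathbb E[\tilde A_{it}-\tilde A_{iu}\mid Z_{i,1},\dots,Z_{i,t-1}]\ge\beta/2.\tag{9}$$

*Two unlikely events.* Number the calls $1,\dots,T$, adding dummy calls if necessary. Consider a simulated run in which call $t$ is answered by the column of largest edge among the first $t$ columns of $\tilde A$, with ties broken by smallest index. The distribution $d$ sent in call $t$ is determined by the booster's coins and the first $t-1$ columns. Given these, the rows are independent, and $\sum_id_i^2\le1/\nu$. By (9) and Hoeffding's inequality [8],
$$\Pr\big(d^\top\tilde A(e_t-e_u)\le\beta/4\big)\le\exp(-\nu\beta^2/128).$$
Let $F_1$ be the event that this happens for some $t<u\le T+1$.

Let $F_2$ be the event that exactly $\nu$ rows have $\iota_i\le\nu$ and that, for some $t\le T$, the average of $Z_{i,t}$ over these rows exceeds $\rho(\mu)-3\epsilon/2$. Condition on the set of these rows. Then (8) and Hoeffding's inequality give $\Pr(F_2)\le T\exp(-\nu\epsilon^2/8)$. Consequently,
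$$\Pr(F_1\cup F_2)\le2T^2\exp(-\nu\beta^2/128).\tag{10}$$

*Matching $\mu$ exactly.* Partition $[m]$ into $N\le5/\beta$ blocks, each contained in $[\nu]$ or in its complement, so that $\mu$ varies by at most $\beta/4$ on each block. Let $E$ be the event that each block receives exactly as many of $\iota_1,\dots,\iota_m$ as it has elements.

If a distribution on $N$ symbols has probabilities in $\frac1m\mathbb Z$, then $m$ independent draws have exactly that empirical distribution with probability at least $(m+1)^{-N}$ [4, Theorem 11.1.4]. So $\Pr(E)\ge(m+1)^{-5/\beta}$. Since $1/\beta\le8\epsilon^{-3}\ln m$ and $\nu\ge C\epsilon^{-9}\ln^4m$, a large absolute $C$ makes (10) at most $\Pr(E)/20$.

On $E$, choose a permutation $\pi$ of $[m]$ such that $\pi(i)$ lies in the block of $\iota_i$. Form $A$ by replacing the last column of $\tilde A$ with $(\mu_{\pi(i)})_i$. This changes each entry by at most $\beta/4$. The random matrix of the theorem is $A$ conditioned on $E\setminus F_2$. Its law does not depend on the booster.

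*Conclusion.* On $E\setminus F_2$, consider the uniform distribution on the $\nu$ rows with $\iota_i\le\nu$. Under it, the last column has edge $\rho(\mu)$. Every other column has edge at most $\rho(\mu)-3\epsilon/2+2\beta_1<\rho(\mu)-\epsilon$. The last column also has soft margin $\rho(\mu)$. It is therefore the unique optimum, and no convex combination of the first $T$ columns is $\epsilon$-optimal.

Outside $F_1$, column $t$ of $A$ has a strictly larger edge in call $t$ than every later column. By induction on $t$, the true run then coincides with the simulated run, which never returns the last column. Finally, $\Pr(F_1\mid E\setminus F_2)\le1/19$. ∎

## 5 Examples

We now evaluate the margin complexity. Call $\theta$ a *threshold* of $\mu$ if
$$|\{i:\mu_i<\theta\}|\le\nu\le|\{i:\mu_i\le\theta\}| .$$

**Proposition 1.** Let $\theta$ be a threshold of $\mu$.

(a) Let $\alpha,L>0$ and $b\ge0$. Suppose that, for every $u>0$, at most $\nu(b+(Lu)^\alpha)$ margins satisfy $|\mu_i-\theta|\le u$. Then
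$$\mathcal C_\mu(\epsilon)=O_\alpha\big(b^2\epsilon^{-2}+L^{2\alpha/(1+\alpha)}\epsilon^{-2/(1+\alpha)}\big).$$

(b) Let $0<\Delta\le1$, and let $k$ be the number of margins with $|\mu_i-\theta|<\Delta$. Then
$$\mathcal C_\mu(\epsilon)=O\Big(\frac1{\epsilon^2}\ln\Big(1+\frac{k^2}{\nu^2}\Big)+\frac1{\Delta^2}\ln\frac2\epsilon\,\ln\frac m{\nu\epsilon}\Big).$$

The proof is in the appendix. Part (b) applies to every data set. It shows that only the examples on the threshold contribute to the coefficient of $\epsilon^{-2}$.

**Random samples.** Suppose the examples are i.i.d. Fix in advance an ensemble $w$, such as a population optimum, whose margin has a density bounded by $L_0$. The empirical distribution function of its margins has uniform error $O(m^{-1/2})$ with probability $0.99$. Part (a) then applies with $\alpha=1$, $L=2L_0/\kappa$, and $b=O(1/(\kappa\sqrt m))$. For fixed $\kappa$ and $L_0$ and for $m\ge1/\epsilon$, Algorithm 1 therefore reaches soft margin $\rho(Aw)-\epsilon$ in $O(1/\epsilon)$ max-edge calls, whatever the hypothesis class.

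**Tightness.** Under its hypotheses, Theorem 2 turns the following estimates into lower bounds on the number of calls. We use the standard tail estimate $I(p)=\Theta(p\sqrt{\ln(1/p)})$ for $p\le1/2$.

- If $\mu$ is constant, then $U_\mu\equiv\bar J$, so $\mathcal C_\mu(\epsilon)=\Theta(\epsilon^{-2}\ln(m/\nu))$.
- Let $\mu_i=i/m-1/2$ and $\nu=m/2$. Set $\nu d_i=1/2$ on the $2k$ middle examples, $1$ below them, and $0$ above them. Then $D_\mu(d)=k^2/m^2$ and $J(d)=4\phi(0)k/m$. Hence $\mathcal C_\mu(\epsilon)=\Omega(1/\epsilon)$ for $1/m\le\epsilon\le1/8$.
- Let $\nu=m/2$, and let half the margins be $-\Delta$ and half be $\Delta$. Setting $\nu d_i=1-q$ and $\nu d_i=q$ on the two halves gives $U_\mu(2q\Delta)\ge2I(q)$. Hence $\mathcal C_\mu(\epsilon)=\Omega(\Delta^{-2}\ln^2(\Delta/\epsilon))$ for $\epsilon\le\Delta$. The squared logarithm in Table 1 is thus necessary.

## 6 Conclusion

The integral $\mathcal C_\mu(\epsilon)$ governs the number of iterations in soft margin boosting. An FW scheme with a halving rule attains it while leaving the secondary update free.

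The upper bound holds for all $\nu<m$ and all margins. The lower bound requires margins in $[-\frac12,\frac12]$ and $\mathrm{poly}(\epsilon^{-1},\ln m)\le\nu\le m/2$. Some size condition is needed, because cutting-plane methods use only $O(m\ln(2/\epsilon))$ calls [15]. The optimal rate for each margin distribution remains open for small $\nu$. We have not evaluated the scheme experimentally.

## Appendix A. Technical lemmas and proofs

### A.1 Proof of Lemma 1

(a) Symmetry of $I$ follows from that of $\phi$. Differentiating $I(\bar\Phi(u))=\phi(u)$ gives $I'(\bar\Phi(u))=u$. So $I$ is concave, and $I(p)-py$ is maximized at $p=\bar\Phi(y)$, with value $\ell(y)$.

For $p=\bar\Phi(u)$, put $x=I(p)/p=\mathbb E[\xi\mid\xi>u]$. By Jensen's inequality,
$$\exp(x^2)\le\mathbb E[\exp(x\xi)\mid\xi>u]\le\exp(x^2/2)/p ,$$
so $x^2\le2\ln(1/p)$. The inequality $J\le\bar J$ is Jensen's inequality for $I$.

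(b) For every $r$ and $d\in\mathcal P^m_\nu$, part (a) gives
$$d^\top v-\sigma J(d)=r-\frac\sigma\nu\sum_i\Big[I(\nu d_i)-\nu d_i\frac{v_i-r}\sigma\Big]\ge r-\frac\sigma\nu\sum_i\ell\Big(\frac{v_i-r}\sigma\Big).$$
Equality holds when $\nu d_i=\bar\Phi((v_i-r)/\sigma)$ for all $i$. By continuity, some $r$ makes these numbers sum to $\nu$.

(c) Clearly $U_\mu$ is nonnegative and nondecreasing on $[0,\infty)$. It is concave because $J$ is concave and $D_\mu$ is affine. Hence $U_\mu(s)/s$ is nonincreasing.

Since $U_\mu(2)=\bar J$, we have $\omega_\mu\ge\bar J/2$ on $(0,2]$, which gives the lower bound on $\mathcal C_\mu$. The upper bound follows from $U_\mu\le\bar J$. Finally,
$$\mathcal C_\mu(\epsilon/2)=4\int_\epsilon^\infty\frac{2U_\mu(s/2)^2}{s^3}\,ds\le4\,\mathcal C_\mu(\epsilon).\qquad∎$$

### A.2 Proof of Lemma 2

The function $F(z)=\ell(z)+pz$ is convex and takes the same value at $y-a$ and $y+a$. It is at most this value between the two points, and at least this value elsewhere. Any two points at distance $2a$ include one outside $(y-a,y+a)$. It therefore suffices to find two points at distance $2a$ where $F\le(1+a^2/2)I(p)$.

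Since $0<p<1$, we can write $p=\bar\Phi(u)$. Then $F(u)=I(p)$, $F'(u)=0$, and
$$F''(u+x)=\phi(u+x)\le I(p)\exp(-ux).$$
If $u=0$, the points $\pm a$ work. Otherwise, integrating twice gives, for every real $x$,
$$F(u+x)\le I(p)\Big(1+\frac{\psi(ux)}{u^2}\Big),\qquad\psi(z)=\exp(-z)-1+z .$$
Let $b=|u|a$, and define $x_\pm$ by $ux_\pm=\ln(\sinh(b)/b)\pm b$. Then $|x_+-x_-|=2a$, and
$$\psi(ux_\pm)=b\coth b-1+\ln\frac{\sinh b}b\le\frac{b^2}3+\frac{b^2}6=\frac{u^2a^2}2 .$$
Here we used $b\cosh b\le(1+b^2/3)\sinh b$ and $\sinh b\le b\exp(b^2/6)$. Both follow by comparing Taylor coefficients. Thus the points $u+x_\pm$ work. ∎

### A.3 Proof of Proposition 1

A threshold satisfies $\rho(\mu)=\theta-\frac1\nu\sum_i(\theta-\mu_i)_+$. Let $D_\mu(d)\le s$, and put $p_i=\nu d_i$ and $q_i=\min\{p_i,1-p_i\}$. Then
$$s\ge\frac1\nu\sum_i\big[p_i(\mu_i-\theta)+(\theta-\mu_i)_+\big]\ge\frac1\nu\sum_iq_i|\mu_i-\theta|.\tag{11}$$

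(a) For $\sigma>0$, put $z_i=|\mu_i-\theta|/\sigma$. Lemma 1(a) gives $I(q_i)\le q_iz_i+\ell(z_i)$, and $\ell(z_i)=\int_{z_i}^\infty\bar\Phi(z)\,dz$. Summing and using (11),
$$J(d)\le\frac s\sigma+\int_0^\infty\bar\Phi(z)\big(b+(L\sigma z)^\alpha\big)\,dz=\frac s\sigma+O_\alpha\big(b+(L\sigma)^\alpha\big).$$
The choice $\sigma=(Ls)^{1/(1+\alpha)}/L$ yields $U_\mu(s)=O_\alpha(b+(Ls)^{\alpha/(1+\alpha)})$. Substituting this into Definition 2 proves (a).

(b) Consider first the $k$ examples with $|\mu_i-\theta|<\Delta$. If $k\le2\nu$, they contribute at most $k/\nu$ to $J(d)$. If $k>2\nu$, Jensen's inequality and the monotonicity of $I$ on $[0,1/2]$ bound their contribution by
$$\frac k\nu I\Big(\frac\nu k\Big)\le\sqrt{2\ln(k/\nu)} .$$
In both cases, the square of the contribution is $O(\ln(1+k^2/\nu^2))$.

By (11), the remaining examples satisfy $\sum_iq_i\le\nu s/\Delta$. For $s\le\Delta/2$, the same argument bounds their contribution by
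$$\frac m\nu I\Big(\frac{\nu s}{m\Delta}\Big)\le\frac s\Delta\sqrt{2\ln\frac m{\nu s}} .$$
Integrating these estimates over $\epsilon\le s\le\Delta/2$ gives the stated bound for that range. The range $s\ge\Delta/2$ adds at most $4\bar J^2/\Delta^2\le8\Delta^{-2}\ln(m/\nu)$. ∎
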